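# A MULTILEVEL OPTIMIZATION ALGORITHM FOR SINGULAR VALUE INEQUALITIES OVER A FREQUENCY RANGE, AND ITS SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polak and Wardi gave an algorithm for design under singular value inequalities whose accumulation points are stationary. This paper obtains a quantitative result for problems that satisfy known smoothness bounds. Given first derivatives and enough smoothness in frequency, our algorithm examines at most five frequencies per iteration, preserves feasibility over the whole range once it has certified it, and finds an $\varepsilon$-stationary point with $O(\varepsilon^{-2})$ single-frequency evaluations. For derivatives of any order and Hölder dependence on frequency, we determine the dimension-free number of evaluations needed by deterministic or randomized algorithms. The bounds match up to a constant, except for a logarithmic gap at one critical smoothness. Only evaluations are counted; the subproblems are convex in the first order case but not in general.

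## 1. Introduction

Robustness and sensitivity specifications lead to constraints on the singular values of a matrix $G(x,\omega)$, which must hold for every $\omega$ in a frequency range. Polak and Wardi [P.1] treated them by a phase I–phase II method for finitely many frequencies, placed inside an outer approximations scheme. Their Theorems 3.1 and 4.1 state that, under a constraint qualification, accumulation points are feasible and stationary. These theorems give no rate and no bound on the number of frequencies retained. Each outer iteration requires a global maximization over $\omega$, and the iterates need not be feasible.

Later work on nonsmooth $H_\infty$ design includes convergent descent methods [A.1], certified frequency grids [A.2], and rates for the subgradient method [W.1]. In [C.2, D.1] we find that a convex function of a smooth map can be made $\varepsilon$-stationary with $O(\varepsilon^{-2})$ evaluations of the whole map. Higher order versions appear in [C.3, N.1], and a feasible method for finite dimensional conic constraints in [X.1]. In our problem, however, one evaluation of the whole map involves infinitely many frequencies. The trade-off between discretization and iteration is studied in [R.1]. The recent bounds for nonconvex semi-infinite programs, at best $O(\varepsilon^{-3})$ iterations in [M.2] and $O(\varepsilon^{-6}\log\varepsilon^{-1})$ gradients in [M.3], require concavity or a Polyak–Łojasiewicz condition in $\omega$. Frequency responses generally have neither property.

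We count *samples*: evaluations of the data, with $x$-derivatives up to order $p$, at a single pair $(x,\omega)$. Let $\omega\in[0,1]^d$. Suppose, roughly, that $G^*G$ has Hölder smoothness $r$ in $\omega$ and that its $(p+1)$-th $x$-derivative has smoothness $s\in(0,r]$, with known bounds (Assumption 2.1). We measure accuracy by an optimality function, whose tolerance $\eta$ corresponds to a gradient residual $\varepsilon=\eta^{p/(p+1)}$. Interpolating afresh in $\omega$ at each step of a composite method costs $O(\eta^{-1-d/r})$ samples, and a logarithmic factor remains even for analytic data. We prove two results.

1. If $s>(p+1)d$, a bounded number of samples per iteration suffices, the optimality function is summable along the iterates, and the total cost is $O(\eta^{-1})$ (Theorem 3.1). This is the order $\varepsilon^{-(p+1)/p}$ already needed without constraints [C.1].
2. For every $s\neq(p+1)d$, when the smoothness bound is large enough and the dimensions of $x$ and $G$ are unrestricted, the optimal number of samples has order $\eta^{-\gamma}$ (Theorem 4.1), where
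$$\gamma\triangleq1+\frac1r\Big(d-\frac{s}{p+1}\Big)_+ . \tag{1.1}$$

As usual, without a constraint qualification the point found may be nearly stationary only for the constraint violation.

Several ingredients are borrowed. Hierarchical interpolation is classical [B.1]. Preserving feasibility by majorants is the idea of [A.3], and keeping a separate, possibly outdated majorant for each term of a sum is that of [M.1]. Ishikawa [I.1] refreshes fine levels less often than coarse ones in multilevel Monte Carlo optimization. Our lower bound uses hidden directions as in [C.1] and smooth gates similar to those in [A.4]. To our knowledge, the two theorems are new, as is the use of a multiple singular value to conceal a descent direction at one frequency.

## 2. The Problem and Its Multilevel Decomposition

Consider
$$P:\quad\min\{f(x)\mid \ell(\omega)\le\sigma^j(x,\omega)\le u(\omega),\ j=1,\dots,m,\ \omega\in\Omega\},\tag{2.1}$$
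where $x\in\mathbb R^n$, the $\sigma^j$ are the singular values of a complex $m\times m$ matrix $G(x,\omega)$, and $\ell,u\ge0$ are known continuous functions on $\Omega=[0,1]^d$. The case $d=1$ is a normalized frequency range. Further coordinates may represent uncertain parameters.

Let $Q\triangleq G^*G$ and, for Hermitian $Y$, let
$$\Lambda(Y,\omega)\triangleq\max\{\lambda_{\max}(Y)-u(\omega)^2,\ \ell(\omega)^2-\lambda_{\min}(Y)\},\qquad \psi(x)\triangleq\max_{\omega\in\Omega}\Lambda(Q(x,\omega),\omega).$$
Thus $x$ is feasible if and only if $\psi(x)\le0$. Matrices carry the operator norm, in which $\Lambda(\cdot,\omega)$ is convex and 1-Lipschitz.

Fix an integer $p\ge1$ and a starting point $x_0$. Write $T_a$ for the Taylor polynomial of degree $p$ in $x$ at $a$. For a function $g$ on $\Omega$, put $[g]_0\triangleq\sup\|g\|$. For $\beta>0$ and $j=\lceil\beta\rceil-1$, let $[g]_\beta$ be the largest $(\beta-j)$-Hölder constant of the partial derivatives of $g$ of order $j$.

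**Assumption 2.1:** The functions $f,G$ and their $x$-derivatives up to order $p$ are continuous on $\mathbb R^n\times\Omega$. There are known constants $M\ge1$ and $0<s\le r$ such that, for all $a,y\in\mathbb R^n$:

(i) $|f(y)-T_af(y)|\le M\|y-a\|^{p+1}$;

(ii) $[Q(y,\cdot)]_r\le M$;

(iii) $[Q(y,\cdot)-T_aQ(y,\cdot)]_\beta\le M\|y-a\|^{p+1}$ for $\beta=0$ and $\beta=s$;

(iv) $\psi(x_0)-\psi(y)\le M$, and $f(a)-f(y)\le M$ when $a$ and $y$ are feasible. ∎

Data defined only on an open set are discussed at the end of Section 3. Throughout, $C$ denotes constants depending only on $p,d,r,s,M$, and hence not on $n$ or $m$.

Let $q\triangleq\max\{1,\lceil r\rceil-1\}$. Partition $\Omega$ into dyadic cubes of side $2^{-k}$. On each cube, let $I_kg$ be the polynomial of degree $q$ in each variable that interpolates $g$ at the $(q+1)^d$ equispaced nodes of the closed cube. These operators are uniformly bounded and reproduce the Taylor polynomials in $\omega$ of degree at most $q$. Hence $[g-I_kg]_0=O(2^{-k\beta}[g]_\beta)$ for $0\le\beta\le r$. With $D_0\triangleq I_0$ and $D_k\triangleq I_k-I_{k-1}$, there is therefore a $c=c(d,r)\ge1$ such that
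$$[D_0g]_0\le c[g]_0,\qquad [D_kg]_0\le c2^{-k\beta}[g]_\beta\quad(k\ge1,\ 0\le\beta\le r).$$

The *cell of level* 0 is $\Omega$. The *cells of level* $k\ge1$ are the dyadic cubes of side $2^{1-k}$. Cells of different levels are regarded as distinct. Level $k$ has at most $2^{kd}$ cells, and each $\omega$ lies in exactly one of them.

For a cell $J$ of level $k=k(J)$, let $Q_J(x,\cdot)$ be the restriction of $D_kQ(x,\cdot)$ to $J$. The polynomial $T_aQ_J$ is determined by at most $(2q+1)^d$ samples at $a$. Define
$$A_k\triangleq cM2^{-kr},\qquad L_k\triangleq cM2^{-ks},\qquad L\triangleq\sum_{k\ge0}L_k .$$
Since $D_k$ commutes with $T_a$, Assumption 2.1 gives
$$Q(y,\omega)=\sum_{J\ni\omega}Q_J(y,\omega),\tag{2.2}$$
$$\|Q_J(y,\omega)\|\le A_{k(J)}\quad\text{if }k(J)\ge1,\tag{2.3}$$
$$\|Q_J(y,\omega)-T_aQ_J(y,\omega)\|\le L_{k(J)}\|y-a\|^{p+1}.\tag{2.4}$$

With $\kappa\triangleq2^{p+2}L$, our optimality function is
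$$\theta(x)\triangleq\inf_y\{\Delta(x,y)+\kappa\|y-x\|^{p+1}\},\qquad\Delta(x,y)\triangleq\max\{f(y)-f(x),\psi(y)\}-\psi(x)_+ .\tag{2.5}$$
It is nonpositive and vanishes at solutions of $P$. Call $x$ *regular* if $\psi(x)<0$ or $0\notin\partial\psi(x)$, where $\partial$ is the generalized gradient [C.4]. The constraint qualification of [P.1] asks that every point be regular. The next result, proved in Appendix A, relates $\theta$ to the usual conditions.

**Proposition 2.1:** Let Assumption 2.1 hold.

a) If $\theta(x)=0$, then $\nabla f(x)=0$ when $\psi(x)<0$; $0\in\mathrm{co}(\{\nabla f(x)\}\cup\partial\psi(x))$ when $\psi(x)=0$; and $0\in\partial\psi(x)$ when $\psi(x)>0$.

b) If $x$ is feasible and regular and $\theta(x)=0$, then, for some $C_x$,
$$f(y)\ge f(x)-C_x\|y-x\|^{p+1}\quad\text{for all feasible $y$ near $x$}.\tag{2.6}$$

c) If $x$ is feasible and $\theta(x)\ge-\eta$, there are a feasible $y$ with $\kappa\|y-x\|^{p+1}\le\eta$, a $\mu\in[0,1]$ and a $v\in\partial\psi(y)$ such that
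$$\|\mu\nabla f(y)+(1-\mu)v\|\le C\eta^{p/(p+1)},\qquad(1-\mu)|\psi(y)|\le2\eta .$$

d) Let $p=1$. Let $\hat\Delta(h)$ be $\Delta(x,x+h)$ with $f$ and $Q$ linearized at $x$, and let $\theta^{\rm lin}(x)\triangleq\min_h\{\hat\Delta(h)+\frac12\|h\|^2\}$ be the classical optimality function (cf. [P.2]). Then $|\theta|\le|\theta^{\rm lin}|\le2(\kappa+M)|\theta|$. ∎

Part a) is stationarity in the sense of [P.1]. For $p\ge2$, part b) also excludes points from which a feasible path lowers the cost to second order.

## 3. An Algorithm for Solving P

To *visit* a cell $J$ at iteration $i$ is to set $a_J=x_i$ and to store $T_{a_J}Q_J$, replacing any earlier polynomial for $J$. After the visits of iteration $i$, define
$$Q_i(y,\omega)\triangleq\sum_{J\ni\omega,\ \text{visited}}T_{a_J}Q_J(y,\omega),$$
$$E_i(y,\omega)\triangleq\sum_{J\ni\omega,\ \text{visited}}L_{k(J)}\|y-a_J\|^{p+1}+\sum_{J\ni\omega,\ \text{not yet visited}}A_{k(J)},$$
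$$\psi_i(y)\triangleq\sup_{\omega}\{\Lambda(Q_i(y,\omega),\omega)+E_i(y,\omega)\},\qquad e_i\triangleq\sup_\omega E_i(x_i,\omega),$$
$$f_i(y)\triangleq T_{x_i}f(y)+M\|y-x_i\|^{p+1}.$$
These quantities depend only on stored data.

A *schedule* assigns finitely many cells to each iteration. It has *type* $(t_k,b_k)$ if every cell of level $k$ is first visited no later than iteration $t_k$, and afterwards at intervals of at most $b_k$ iterations. We require $t_0=0$, and write $t_k=\infty$ for a level that is never visited.

**Algorithm 3.1**

*Data:* $x_0$, the constants of Assumption 2.1, and a schedule.

*Step 0:* Set $i=0$.

*Step 1:* Visit the cells assigned to iteration $i$, and compute $T_{x_i}f$.

*Step 2:* Define
$$\Phi_i(y)\triangleq M\|y-x_i\|^{p+1}+\begin{cases}\psi_i(y)-\psi_i(x_i)&\text{if }\psi_i(x_i)>0\quad\text{(phase I)},\\ \max\{f_i(y)-f(x_i),\psi_i(y)\}&\text{otherwise}\quad\text{(phase II)}.\end{cases}$$
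Find an $x_{i+1}$ such that
$$\Phi_i(x_{i+1})\le\min\{0,\ \inf\Phi_i+(i+1)^{-2}\}.\tag{3.1}$$

*Step 3:* Replace $i$ by $i+1$ and return to Step 1. ∎

Step 2 takes no samples. For $p=1$ it is a strongly convex problem. If also $d=1$ and $\ell^2,u^2$ are piecewise polynomial, it is a finite semidefinite program, by the representation of nonnegative matrix polynomials (see [G.1]). For $p\ge2$ it is in general nonconvex.

**Lemma 3.1:** For all $i$ and $y$,
$$\psi(y)\le\psi_i(y)\le\psi(y)+2^{p+1}\big(e_i+L\|y-x_i\|^{p+1}\big),\tag{3.2}$$
$$\psi_{i+1}(x_{i+1})\le\psi_i(x_{i+1}).\tag{3.3}$$

*Proof:* By (2.2)–(2.4), $\|Q-Q_i\|\le E_i$. As $\Lambda$ is 1-Lipschitz, $\psi(y)\le\psi_i(y)\le\psi(y)+2\sup_\omega E_i(y,\omega)$. Now (3.2) follows from
$$\|y-a_J\|^{p+1}\le2^p\big(\|x_i-a_J\|^{p+1}+\|y-x_i\|^{p+1}\big).$$

Next fix $\omega$ and $y=x_{i+1}$. A visit to $J\ni\omega$ at iteration $i+1$ changes the contribution of $J$ to the model into the exact value $Q_J(y,\omega)$, and its contribution to the error bound into zero. By (2.3) or (2.4), the norm of the first change is at most the error term removed. Hence $\Lambda+E$ does not increase, which proves (3.3). ∎

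In particular, $\Phi_i$ is bounded below. Since $\Phi_i(x_i)=0$, condition (3.1) can always be met. Define the computable quantity
$$\eta_i\triangleq-\Phi_i(x_{i+1})+(i+1)^{-2}+2^{p+1}e_i .$$

**Lemma 3.2:** For all $i$, $|\theta(x_i)|\le\eta_i$. In phase I, moreover,
$$\psi(y)+\kappa\|y-x_i\|^{p+1}\ge\psi(x_i)_+-\eta_i\quad\text{for all }y.\tag{3.4}$$

*Proof:* By (3.1), $\Phi_i(y)-2^{p+1}e_i\ge-\eta_i$ for all $y$. Note that $M\le L$, so $M+2^{p+1}L\le\kappa$.

In phase I we have $\psi_i(x_i)\ge\psi(x_i)_+$, and (3.2) gives
$$\Phi_i(y)-2^{p+1}e_i\le\psi(y)-\psi(x_i)_++\kappa\|y-x_i\|^{p+1}.$$
This proves (3.4), which implies $\theta(x_i)\ge-\eta_i$.

In phase II we have $\psi(x_i)_+=0$. From (3.2) and $f_i(y)\le f(y)+2M\|y-x_i\|^{p+1}$ we obtain
$$\Phi_i(y)-2^{p+1}e_i\le\Delta(x_i,y)+\kappa\|y-x_i\|^{p+1},$$
and again $\theta(x_i)\ge-\eta_i$. ∎

The next lemma shows that the error caused by outdated cells is controlled by the descent already achieved.

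**Lemma 3.3:** Once phase II begins it continues, the iterates are feasible, and $f(x_i)$ is nonincreasing. For a schedule of type $(t_k,b_k)$ and every $N$,
$$\sum_{i<N}\eta_i\le C(1+B)+2^{p+1}\sum_{k\ge1}A_k\min\{t_k,N\},\qquad B\triangleq\sum_{k:\,t_k<\infty}L_kb_k^{p+1}.\tag{3.5}$$

*Proof:* Let $\delta_i\triangleq\|x_{i+1}-x_i\|$ and $\Gamma_i\triangleq-\Phi_i(x_{i+1})+M\delta_i^{p+1}$. Both terms of $\Gamma_i$ are nonnegative. By (3.3), in phase I,
$$\psi_{i+1}(x_{i+1})\le\psi_i(x_i)-\Gamma_i .$$
In phase II, since $f\le f_i$,
$$f(x_{i+1})\le f(x_i)-\Gamma_i,\qquad\psi_{i+1}(x_{i+1})\le-\Gamma_i\le0 .$$
Together with (3.2), this proves the first assertion. Since $e_0\le L$, Assumption 2.1(iv) and (3.2) bound the sum of the $\Gamma_i$ by $M+2^{p+1}L$ in phase I and by $M$ in phase II. Thus
$$\sum_i-\Phi_i(x_{i+1})\le C,\qquad\sum_i\delta_i^{p+1}\le C.\tag{3.6}$$

Put $\delta_l=0$ for $l<0$. If a cell $J$ of level $k$ has been visited by iteration $i$, then $a_J=x_j$ with $i-j<b_k$. Hölder's inequality gives
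$$\|x_i-a_J\|^{p+1}\le b_k^p\sum_{i-b_k<l<i}\delta_l^{p+1}.$$
If $J$ has not been visited, then $t_k>i$. Each $\omega$ lies in one cell per level, so
$$e_i\le\sum_{k:\,t_k<\infty}L_kb_k^p\sum_{i-b_k<l<i}\delta_l^{p+1}+\sum_{k:\,t_k>i}A_k .$$
Sum over $i<N$. For a given $k$, each $l$ occurs fewer than $b_k$ times, and (3.6) yields (3.5). ∎

**Lemma 3.4:** Let $b_k$ be the least power of two that is at least $2(k+1)^22^{kd}$. There is a schedule of type $(t_k,b_k)$, with $t_k<b_k$, that visits one cell per iteration.

*Proof:* Take the cells in order of level. Give a cell $J$ of level $k$ the iterations $i_J,\ i_J+b_k,\ i_J+2b_k,\dots$, where $i_J$ is the least nonnegative integer not yet assigned.

Inductively, the earlier assignments are full residue classes whose moduli divide $b_k$. Their total density is at most $\sum_k2^{kd}/b_k\le\pi^2/12<1$. Hence $i_J<b_k$, and the new class is disjoint from the earlier ones. The cell of level 0 receives iteration 0, and every iteration is eventually assigned. ∎

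These lemmas give the principal theorem.

**Theorem 3.1:** Let Assumption 2.1 hold with $s>(p+1)d$, and run Algorithm 3.1 with the schedule of Lemma 3.4.

a) Each iteration takes at most $(2q+1)^d$ samples. For $d=1$ and $r=s=p+2$ this number is $2p+3$, which is five when $p=1$.

b) From the start of phase II, all iterates satisfy the constraints at every $\omega\in\Omega$, and the cost is nonincreasing.

c) With $C$ independent of $n$ and $m$,
$$\sum_{i=0}^\infty|\theta(x_i)|\le\sum_{i=0}^\infty\eta_i\le C .$$
Hence, for every $\eta>0$, one of the first $\lceil C/\eta\rceil$ iterates is certified by $\eta_i\le\eta$ to satisfy $\theta(x_i)\ge-\eta$.

d) Every accumulation point $\hat x$ satisfies $\theta(\hat x)=0$. If $\hat x$ is regular, then phase I ends after finitely many iterations, $\hat x$ is feasible, and (2.6) holds at $\hat x$.

*Proof:* Parts a) and b) follow from Lemmas 3.4 and 3.3. Since $b_k\le4(k+1)^22^{kd}$,
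$$B\le C\sum_k(k+1)^{2(p+1)}2^{-k(s-(p+1)d)}\le C .$$
Also $\sum_{k\ge1}A_kt_k\le\sum_kL_kb_k\le B$. Part c) now follows from Lemmas 3.2 and 3.3.

For each $y$ we have $\Delta(x_i,y)+\kappa\|y-x_i\|^{p+1}\ge-\eta_i$, and $\eta_i\to0$. Passing to the limit along a subsequence converging to $\hat x$ gives $\theta(\hat x)=0$.

Suppose that phase I never ends. The same limit in (3.4) gives
$$\psi(y)+\kappa\|y-\hat x\|^{p+1}\ge\psi(\hat x)_+\quad\text{for all }y.$$
Taking $y=\hat x$ shows that $\psi(\hat x)\ge0$. Then $\hat x$ minimizes the left side, so $0\in\partial\psi(\hat x)$, and $\hat x$ is not regular. Consequently, if $\hat x$ is regular, phase II begins, $\hat x$ is feasible by b), and Proposition 2.1b) applies. ∎

Uniform regularity bounds the length of phase I. Suppose that there is an $\bar\eta>0$ such that, for each $x$, some $y$ satisfies $\psi(y)+\kappa\|y-x\|^{p+1}<\psi(x)_+-\bar\eta$. By (3.4), every phase I iteration then has $\eta_i>\bar\eta$, so there are at most $C/\bar\eta$ of them.

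Finally, suppose that $f$ and $G$ are $C^\infty$ only on $X\times\Omega$, with $X\ni x_0$ open, and that $X_0\triangleq\{x\in X\mid\psi(x)\le\bar\psi\}$ is compact for some $\bar\psi>\psi(x_0)_+$. Multiply $f$ and $G$ by a smooth function with compact support in $X$ that equals 1 on a $2\bar\delta$-neighborhood of $X_0$. The new data satisfy Assumption 2.1 with $r=s=(p+1)d+1$ and some $M$. Make two changes to the algorithm: keep $x_{i+1}=x_i$ while $\psi_i(x_i)>\bar\psi$, and restrict Step 2 to $\|y-x_i\|\le\bar\delta$.

The initial wait is finite, because $e_i\to0$ while $x_i$ is fixed. Afterwards $\psi_i(x_i)\le\bar\psi$ persists, so by induction the iterates stay in $X_0$, where the data are unchanged. From then on the proof of Theorem 3.1 applies, with the infimum in (2.5) restricted to $\|y-x\|\le\bar\delta$. Parts a) and b) of Proposition 2.1 are local and remain valid.

## 4. The Number of Samples Needed

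Fix $p,d,r,s,M$. Let $\mathcal N(\eta)$ be the least number of samples with which some randomized algorithm finds, with probability at least $2/3$, an $x$ satisfying $\theta(x)\ge-\eta$, for every problem that obeys Assumption 2.1. The dimensions $n,m$ are arbitrary, and computation between samples is free. Put $\nu\triangleq s/(p+1)$, so that $\gamma=1+(d-\nu)_+/r$.

**Theorem 4.1:** There is an $M_0=M_0(p,d,r,s)$ such that, for $M\ge M_0$ and $\eta\to0$,
$$\mathcal N(\eta)=\Theta(\eta^{-\gamma})\qquad\text{if }\nu\neq d .$$
If $\nu=d$, then $\mathcal N(\eta)$ lies between constant multiples of $\eta^{-1}$ and $\eta^{-1}(\log\eta^{-1})^{(p+2)/(p+1)}$. The upper bounds are attained by the deterministic Algorithm 3.1. ∎

For $p=d=1$ and $\eta=\varepsilon^2$, the order is $\varepsilon^{-2}$ when $s>2$ and $\varepsilon^{-2-(2-s)/r}$ when $s<2$. In general, the threshold $(p+1)d$ in Theorem 3.1 cannot be lowered. We treat the two bounds separately.

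**Proposition 4.1:** With a suitable schedule, Algorithm 3.1 produces an iterate with $\eta_i\le\eta$ within the upper bounds of Theorem 4.1.

*Proof:* For $\nu>d$, use Theorem 3.1. Let $\nu\le d$, and let $K\ge1$ be the least integer with $2^{p+1}\sum_{k>K}A_k\le\eta/2$. Then $2^K\le C\eta^{-1/r}$. Visit all cells of level $k\le K$ at the multiples of $b_k$, starting at 0, and never visit higher levels. By (3.5),
$$\min_{i<N}\eta_i\le C(1+B)/N+\eta/2 .$$
Provided that $B\le C$, it is enough to take $N=O(1/\eta)$. The number of samples is at most
$$N+C2^{Kd}+CN\sum_{k\le K}2^{kd}/b_k .\tag{4.1}$$
Since $\nu\le r$, we have $2^{Kd}=2^{K\nu}2^{K(d-\nu)}\le C\eta^{-\gamma}$.

If $\nu<d$, take $b_k=\lceil2^{k\nu-(K-k)(d-\nu)/2}\rceil$. Then
$$L_kb_k^{p+1}\le C\big(2^{-ks}+2^{-(K-k)(d-\nu)(p+1)/2}\big),\qquad 2^{kd}/b_k\le2^{K(d-\nu)}2^{-(K-k)(d-\nu)/2}.$$
Hence $B\le C$, and (4.1) is $O(\eta^{-\gamma})$.

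If $\nu=d$, take $b_k=\lceil2^{kd}K^{-1/(p+1)}\rceil$. Then $L_kb_k^{p+1}\le C(2^{-ks}+1/K)$, so $B\le C$. The sum in (4.1) is at most $(K+1)K^{1/(p+1)}$. ∎

**Proposition 4.2:** There is an $M_0(p,d,r,s)$ with the following property. For each $M\ge M_0$ there is a $c_0>0$ such that, for all small $\eta$, every randomized algorithm taking at most $c_0\eta^{-\gamma}$ samples returns, on some problem satisfying Assumption 2.1, a point with $\theta<-\eta$ with probability at least $1/2$. The problem can be chosen with a linear cost, $C^\infty$ data and a strictly feasible $x_0$. ∎

The construction is in Appendix B.

*Proof of Theorem 4.1:* Proposition 4.1 and Lemma 3.2 give the upper bounds. Proposition 4.2 gives the lower bounds. ∎

## 5. Conclusion

With known smoothness bounds and $s>(p+1)d$, a continuum of singular value inequalities requires no more samples, in order of magnitude, than unconstrained minimization. The algorithm interpolates the smooth matrix $G^*G$, so it needs no separation of singular values and no restriction on the set of active frequencies. Below the threshold an additional power of $1/\eta$ is unavoidable, and Theorem 4.1 identifies it.

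Unlike the method of [P.1], ours needs the bound $M$; some such bound is necessary for certifying feasibility from finitely many samples. The stored model grows with the iteration count, and we do not claim optimal arithmetic cost. The lower bound uses nonrational matrices whose dimensions grow as $\eta\to0$. The logarithmic gap at $s=(p+1)d$ remains open.

## Appendix A: Proof of Proposition 2.1

The function $\psi$ is locally Lipschitz, since $\partial Q/\partial x$ is continuous and $\Omega$ is compact. We use the fact that the generalized gradient of a finite maximum lies in the convex hull of those of its active terms [C.4].

a) The point $x$ minimizes $\Delta(x,\cdot)+\kappa\|\cdot-x\|^{p+1}$, and the last term has zero gradient at $x$. The rule just quoted gives the three conditions.

b) There are a unit vector $h$ and an $a>0$ such that $\psi(y+th)\le-at$ for all feasible $y$ near $x$ and all small $t\ge0$. This follows from continuity if $\psi(x)<0$. Otherwise, take a direction in which the generalized directional derivative of $\psi$ at $x$ is negative.

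For feasible $y\ne x$, put $t=2^{p+2}\kappa\|y-x\|^{p+1}/a$ and $y'=y+th$. When $y$ is near $x$ we have $t\le\|y-x\|$, and so $\kappa\|y'-x\|^{p+1}\le at/2$. Since $\psi(y')\le-at$, the condition $\theta(x)=0$ forces $f(y')-f(x)\ge-at/2$. As $f$ is locally Lipschitz, (2.6) follows.

c) The function $\Delta(x,\cdot)+2\kappa\|\cdot-x\|^{p+1}$ vanishes at $x$ and is at least $-\eta+\kappa\|\cdot-x\|^{p+1}$. It therefore has a minimizer $y$, with $\kappa\|y-x\|^{p+1}\le\eta$ and $-2\eta\le\Delta(x,y)\le0$. In particular, $y$ is feasible. The optimality condition gives $\mu\in[0,1]$ and $v\in\partial\psi(y)$ with
$$\|\mu\nabla f(y)+(1-\mu)v\|\le2\kappa(p+1)\|y-x\|^p,$$
where $\mu<1$ only if $\psi(y)=\Delta(x,y)$. Both estimates follow.

d) The function $\hat\Delta$ is convex, $\hat\Delta(0)=0$, and $|\hat\Delta(h)-\Delta(x,x+h)|\le M\|h\|^2$. Since $\kappa-M\ge\frac12$, we have $\theta\ge\theta^{\rm lin}$. Conversely, with $t=1/(2\kappa+2M)$, every $h$ satisfies
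$$\theta(x)\le\hat\Delta(th)+(\kappa+M)t^2\|h\|^2\le t\big(\hat\Delta(h)+\tfrac12\|h\|^2\big).\qquad∎$$

## Appendix B: Proof of Proposition 4.2

The hard problem has $H$ blocks of variables, each of which must be moved a long distance in a hidden direction. The corresponding matrix block initially has a multiple eigenvalue. A small perturbation, confined to one hidden cube in $\Omega$, splits this eigenvalue and reveals the direction. The perturbation appears only after all earlier blocks have been moved.

Let $H,n_0\ge1$ be integers, let $W\ge2$ be even, and let $R\ge63$. Partition $\Omega$ into $W^d$ equal cubes. For $j=1,\dots,H$, the hidden data are a unit vector $v_j\in\mathbb R^{n_0}$ and one of these cubes, $\Omega_j$. Let $\chi_j$ be a rescaled copy of a fixed smooth bump, supported in the interior of $\Omega_j$ and with range $[0,1]$. Then $[\chi_j]_\beta=O(W^\beta)$. In this appendix, the constants implied by $O$ depend only on $p,d,r,s$.

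Fix a smooth nondecreasing $\varphi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. On $\mathbb R^{n_0}$ define
$$\pi_a(z)\triangleq\frac{z}{\|z\|}\int_0^{\|z\|}\big(1-\varphi(t/a)\big)\,dt .$$
This map is 1-Lipschitz, is the identity for $\|z\|\le a$, and has norm at most $\min\{\|z\|,2a\}$. For $1\le k\le p+1$, its $k$-th derivative along a unit direction is $O(a^{1-k})$. The constant does not depend on $n_0$, because the computation takes place in a plane.

For $z=(z_1,\dots,z_H)\in(\mathbb R^{n_0})^H$, put
$$y_j\triangleq\langle\pi_{3R}(z_j),v_j\rangle,\qquad w_j\triangleq1-\varphi(2y_j/R),\qquad g_j\triangleq w_j\Big[1-\varphi\Big(1+\sum_{l<j}w_l^2\Big)\Big],$$
$$\Psi(y)\triangleq-\int_0^y\Big(\frac t{10}+3\Big)\varphi(t)\,dt,\qquad S(z)\triangleq\sum_{j}\Big(\frac{\|z_j\|^2}{20}+\Psi(y_j)\Big),$$
$$V_j(z,\omega)\triangleq\pi_{63}(z_j)-400\,\chi_j(\omega)\,g_j\,v_j,\qquad F(z)\triangleq S(z)+\max_{j,\omega}\|V_j(z,\omega)\| .$$
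The argument consists of four facts.

**Fact 1:** We have $S\ge-18RH$ and $\|V_j\|\le526$. The derivatives of $S$ of orders $2,\dots,p+1$ are $O(1)$. For $1\le k\le p+1$, the $k$-th derivative of $g_j$ is $O(R^{-k})$.

*Proof:* The first bound follows from $\Psi(y)\ge-y^2/20-3|y|$ and $|y_j|\le\min\{\|z_j\|,6R\}$. The second is immediate.

Differentiate along a unit vector $h=(h_1,\dots,h_H)$. The $k$-th derivative of $y_j$ is $O(R^{1-k}\|h_j\|^k)$. Also $\Psi'(y_j)=O(R)$, and the higher derivatives of $\Psi$ are bounded. For $k\ge2$, the $k$-th derivative of $\Psi(y_j)$ is therefore $O(\|h_j\|^k)$. Since $\sum_j\|h_j\|^k\le1$, the assertion about $S$ follows.

Likewise, the $k$-th derivative of $w_j$ is $O(R^{-k}\|h_j\|^k)$. Hence that of $\sum_{l<j}w_l^2$ is $O(R^{-k})$ for $k\ge2$. By the Cauchy–Schwarz inequality, the same holds for $k=1$ wherever this sum is at most 1. Where the sum exceeds 1, $g_j$ vanishes locally. The chain rule completes the proof. ∎

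Fix $R_0=O(1)$, $R_0\ge63$, so large that each $V_j$ is 2-Lipschitz in $z$ whenever $R\ge R_0$. From now on $R\ge R_0$.

**Fact 2:** There is a constant $\tau_0\in(0,1]$ such that, whenever $y_H<R$, some unit vector $h$ satisfies
$$F(z+\tau h)\le F(z)-\tau/2\qquad\text{for }0\le\tau\le\tau_0 .$$

*Proof:* If $\|\nabla S(z)\|\ge3$, take $h=-\nabla S/\|\nabla S\|$. By Fact 1, the change in $F$ is at most $-3\tau+O(\tau^2)+2\tau$, which suffices.

Now let $\|\nabla S(z)\|<3$, and let $j$ be the least index with $y_j<R$. We have
$$\nabla_{z_j}S=z_j/10+\Psi'(y_j)\nabla y_j,\qquad\|\nabla y_j\|\le1,\qquad|\Psi'(y_j)|\le R/10+3 .$$
Thus $\|z_j\|<R+60<3R$, so that $y_j=\langle z_j,v_j\rangle$ locally. If $y_j\ge2$, the component of $\nabla_{z_j}S$ along $v_j$ would equal $-3$, which is impossible. Hence $y_j<2$, $|\Psi'(y_j)|\le3.2$, and $\|z_j\|<62$.

Replace $z_j$ by $z_j+\tau v_j$, with $0\le\tau\le1$, keeping the other blocks fixed. Along this segment $w_l=0$ for $l<j$ and $w_j=1$. Therefore $g_j=1$ and $g_l=0$ for $l\neq j$, and so $\|V_l\|\le126$ for $l\ne j$.

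The norm of $V_j$ is convex in the value of $\chi_j$. It is at most 63 when $\chi_j=0$ and at least 337 when $\chi_j=1$. On the segment, consequently,
$$F=S+\|z_j+(\tau-400)v_j\| .$$
With $y=y_j+\tau<3$, the derivative of $S$ in $\tau$ is $(y/10)(1-\varphi(y))-3\varphi(y)\le1/5$. The derivative of the norm is at most $-397/463$. Their sum is less than $-1/2$. ∎

We now choose the parameters:
$$\tau\triangleq\min\{\tau_0,(40\cdot2^{p+1}\kappa)^{-1/p}\},\qquad\alpha\triangleq80\eta/\tau,\qquad\rho\triangleq\alpha^{1/(p+1)} .$$
If $\nu<d$, take $W=2\lceil\alpha^{-1/r}\rceil$ and $R=R_0W^\nu$. Otherwise take $W=2$ and $R=R_0$. Let $H=\lfloor1/(100\alpha R)\rfloor$. Since $\nu\le r/2$, we have $\alpha R\to0$ as $\eta\to0$. Thus, for small $\eta$ and some $c_0>0$ depending only on $p,d,r,s,M$,
$$\alpha(18RH+526)\le\tfrac12,\qquad\alpha W^r=O(1),\qquad W^sR^{-p-1}=O(1),\qquad HW^d\ge16c_0\eta^{-\gamma}.\tag{B.1}$$

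The design vector is $x=(\rho z,\xi)$, with $\xi\in\mathbb R$. Set $x_0=0$, $f(x)=\xi$, $\ell\equiv1$, $u\equiv2$, and
$$Q(x,\omega)=\big(3+\xi^2+\alpha S(z)\big)I+\alpha\,\mathrm{diag}_j\begin{pmatrix}0&V_j^T\\V_j&0\end{pmatrix}.\tag{B.2}$$
By Fact 1 and (B.1), $Q\succeq\frac52I$. Hence $G\triangleq Q^{1/2}$ is smooth, and its samples are determined by those of $Q$. The largest eigenvalue of the $j$-th block displayed in (B.2) is $\|V_j\|$, so
$$\psi(x)=\xi^2-1+\alpha F(z)\ge\xi^2-\tfrac32,\qquad\psi(0)\le-\tfrac12 .\tag{B.3}$$

**Fact 3:** This problem satisfies Assumption 2.1 for all $M\ge M_0(p,d,r,s)$. Moreover, $\theta(x)\le-2\eta$ whenever $y_H<R$.

*Proof:* Condition (i) is trivial, and (iv) follows from (B.3). Since $\alpha=\rho^{p+1}$, Fact 1 shows that the $(p+1)$-th $x$-derivative of $Q$ is $O(1)$. Only the terms containing $\chi_j$ depend on $\omega$, and the norm of a block diagonal matrix is the largest norm of a block. Thus $[Q(x,\cdot)]_r=O(\alpha W^r)$, and the $(p+1)$-th $x$-derivative has $s$-seminorm $O(W^sR^{-p-1})$. Conditions (ii) and (iii) follow from (B.1) and Taylor's formula.

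Take $h$ from Fact 2 and let $x'=(\rho(z+\tau h),\xi')$. If $|\xi|\le2$, choose $\xi'=\xi-\alpha\tau/20$. Then $f$ decreases by $\alpha\tau/20$ and $\psi$ by at least $\alpha\tau/4$. If $|\xi|>2$, choose $\xi'=\xi$. Then $\psi(x)>1$, and $\psi$ decreases by at least $\alpha\tau/2$.

In both cases $\Delta(x,x')\le-\alpha\tau/20$ and $\|x'-x\|\le2\rho\tau$. Therefore
$$\theta(x)\le-\alpha\tau/20+2^{p+1}\kappa\alpha\tau^{p+1}\le-\alpha\tau/40=-2\eta .\qquad∎$$

**Fact 4:** Choose all $v_j$ and $\Omega_j$ independently and uniformly, and let $n_0$ be large enough. Any algorithm taking $Z\le HW^d/16$ samples returns a point with $y_H<1$ with probability at least $1/2$.

*Proof:* By conditioning on its random choices, we may take the algorithm to be deterministic. Let $Q^{[k]}$ be (B.2) with the terms $\Psi(y_j)$ and $400\chi_jg_jv_j$ deleted for $j>k$. It depends only on the hidden data with index at most $k$.

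Consider an auxiliary run with a counter $k$, initially 0. At a query $(x,\omega)$ with $k<H$, increase $k$ by one if $\omega\in\Omega_{k+1}$, or if this is the $(W^d/2)$-th query at the present value of $k$. Then answer the query from $Q^{[k]}$. If these answers fit no admissible problem, let the algorithm continue in any fixed way.

Call a query, or the final output, *bad* if $y_j\ge1$ for some $j>k$, where $k$ is the value of the counter just before it. Near a query that is not bad, $\Psi(y_j)=0$ and $w_j=1$ for $j>k$, and hence $g_j=0$ for $j>k+1$. The term containing $\chi_{k+1}$ either is included in the answer or vanishes at this $\omega$. The answer is therefore correct. So, if nothing is bad, the auxiliary run coincides with the true run.

Conditionally on the past of the auxiliary run, the vectors $v_j$ with $j>k$ remain uniform. Since $\|\pi_{3R}\|\le6R$, the conditional mean of $y_j^2$ is at most $36R^2/n_0$. The probability that anything is bad is thus at most $36(Z+1)HR^2/n_0$, which is at most $1/4$ for large $n_0$.

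Similarly, $\Omega_{k+1}$ is conditionally uniform over the cubes not yet queried at the present value of $k$. There are more than $W^d/2$ of these, so each query hits $\Omega_{k+1}$ with probability at most $2/W^d$. The other rule increases the counter at most $2Z/W^d$ times. The final counter therefore has mean at most $4Z/W^d\le H/4$, and it equals $H$ with probability at most $1/4$.

With probability at least $1/2$, then, nothing is bad and the final counter is less than $H$. On this event the true output has $y_H<1$. ∎

By averaging, the conclusion of Fact 4 holds for some fixed choice of the hidden data. Fact 3 and (B.1) now give Proposition 4.2. ∎

## References

A.1. P. Apkarian and D. Noll, "Nonsmooth $H_\infty$ synthesis," IEEE Trans. Automat. Control, Vol. 51, 2006.

A.2. P. Apkarian and D. Noll, "Structured $H_\infty$ control of infinite dimensional systems," arXiv:1707.02052.

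A.3. A. Auslender, R. Shefi and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," SIAM J. Optim., Vol. 20, 2010.

A.4. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, "Lower bounds for non-convex stochastic optimization," Math. Programming, Vol. 199, 2023.

B.1. H.-J. Bungartz and M. Griebel, "Sparse grids," Acta Numerica, Vol. 13, 2004.

C.1. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," Math. Programming, Vol. 184, 2020.

C.2. C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming," SIAM J. Optim., Vol. 21, 2011.

C.3. C. Cartis, N. I. M. Gould and Ph. L. Toint, "Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions," arXiv:2001.10802.

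C.4. F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

D.1. D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," Math. Programming, Vol. 178, 2019.

G.1. Y. Genin, Y. Hachez, Yu. Nesterov and P. Van Dooren, "Optimization problems over positive pseudopolynomial matrices," SIAM J. Matrix Anal. Appl., Vol. 25, 2003.

I.1. K. Ishikawa, "On the parallel complexity of multilevel Monte Carlo in stochastic gradient descent," arXiv:2310.02402.

M.1. J. Mairal, "Incremental majorization-minimization optimization with application to large-scale machine learning," SIAM J. Optim., Vol. 25, 2015.

M.2. C. Melcher, Z. Alizadeh, L. Hiett, A. Jalilzadeh and E. Yazdandoost Hamedani, "Semi-infinite nonconvex constrained min-max optimization," arXiv:2510.12007.

M.3. C. Melcher and E. Yazdandoost Hamedani, "Max-structured nonsmooth nonconvex semi-infinite optimization," arXiv:2612.33808.

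N.1. Y. Nabou and I. Necoara, "Efficiency of higher-order algorithms for minimizing composite functions," arXiv:2203.13367.

P.1. E. Polak and Y. Wardi, "A nondifferentiable optimization algorithm for the design of control systems subject to singular value inequalities over a frequency range," Memorandum UCB/ERL M80/41, 1980.

P.2. E. Polak and L. He, "Unified steerable phase I–phase II method of feasible directions for semi-infinite optimization," JOTA, Vol. 69, 1991.

R.1. J. O. Royset and E. Y. Pee, "Rate of convergence analysis of discretization and smoothing algorithms for semiinfinite minimax problems," JOTA, Vol. 155, 2012.

W.1. Y. Watanabe, F.-Y. Liao and Y. Zheng, "Policy optimization in robust control: weak convexity and subgradient methods," preprint, 2025.

X.1. J. Xu, T. K. Pong and N.-S. Sze, "A smoothing moving balls approximation method for a class of conic-constrained difference-of-convex optimization problems," arXiv:2505.12314.
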